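# A Short Proof of the Information Theoretic Bound for Multi-view Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that an input has two views, neither of which adds much information about the target once the other is known. Sridharan and Kakade [2008] showed that a learner may then restrict itself to pairs of predictors that nearly agree on unlabeled data, and still compete with the Bayes optimal predictor that sees both views.

We give a short proof of their main theorem, with the same constants. Its information theoretic part consists of integrating one scalar inequality, once. It does not invoke Pinsker's, Jensen's or the Cauchy–Schwarz inequality, or Hoeffding's lemma, and no parameter is optimized. The rest is two chains of inequalities about one fixed pair of predictors. We also correct a misprinted confidence level in the original statement, and show by example that the correction is necessary.

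## 1 Introduction

Multi-view algorithms use unlabeled data to discard pairs of hypotheses that disagree. What remains is a smaller class, which may be learnable from fewer labels. The danger is that the good hypotheses are discarded too. The main result of Sridharan and Kakade [2008], their Theorem 2, rules this out when the views are nearly redundant. We refer to that paper as SK.

We first recall the redundancy assumption, and then compare our argument with earlier ones. Section 2 states the results, Section 3 discusses two points in the original statement, and the Appendix contains the whole proof.

### 1.1 The Redundancy Assumption

Let $(X_1,X_2,Y)$ have law $P$ on $\mathcal X_1\times\mathcal X_2\times\mathcal Y$. The learner receives an i.i.d. sample $S$ of $n$ labeled points and an independent i.i.d. sample $U$ of $m$ unlabeled points. As usual, the spaces are standard Borel, so that conditional laws exist, and all functions and events considered are measurable. Logarithms are natural; reading the following assumption in bits only makes it stronger.

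**Assumption 1 (Multi-View)** *For some $\epsilon_{\rm info}>0$, both $I(Y:X_2|X_1)$ and $I(Y:X_1|X_2)$ are at most $\epsilon_{\rm info}$.*

We need only the definition of conditional mutual information. Let $Q$ be the law of $(X_1,X_2',Y)$, where $X_2'$ is drawn afresh from the conditional law of $X_2$ given $X_1$, without looking at $Y$. Then $I(Y:X_2|X_1)$ is the KL divergence of $P$ from $Q$. When it is finite, the density $r=dP/dQ$ exists and

$$I(Y:X_2|X_1)=E_Q[r\log r],\qquad 0\log 0:=0. \tag{1}$$

### 1.2 Information and Excess Risk

The central step is to show that dropping a view raises the Bayes risk by at most $\sqrt{\epsilon_{\rm info}}$. SK apply Pinsker's inequality to the conditional laws of $Y$ at each input, and then use Jensen's inequality twice to average over inputs. Their theorem is surveyed by Mey and Loog [2019], and we know of no other proof of it as a whole.

The central step has, however, been revisited. Related bounds appear in Beraha et al. [2019] for feature selection and in Xu and Raginsky [2020] for Bayesian learning. Györfi et al. [2023] obtain the sharper bound $\sqrt{\epsilon_{\rm info}/2}$, and Omanwar et al. [2025] extend their method to other divergences. That method compares $P$ with $Q$ conditionally, using a variational formula and Hoeffding's lemma. It then optimizes a free parameter, and removes the conditioning by the Jensen and Cauchy–Schwarz inequalities.

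We keep SK's plan of showing that a good pair survives the agreement constraint, and simplify its execution in three places.

- **Information.** We compare the joint laws $P$ and $Q$ directly, using only
 $$r(1+h-\log r)\le e^h\le 1+h+h^2\qquad(r\ge0,\ |h|\le1).$$
 We take $h$ to be the centered loss, scaled by the very gap we wish to bound. One integration then gives exactly SK's constant.
- **Agreement.** We split the disagreement at the two-view Bayes predictor, which takes one line. SK first compare the two single-view Bayes predictors. That step of their Lemma 8 drops a factor of 2, and restoring it makes their chain give $c_d^3$ in a term where $c_d^2$ is claimed. The symmetric split gives the claimed constant.
- **Sampling.** We compare the output with one fixed pair. This removes SK's risk minimizer over the random constrained class, their comparison of minima over two constrained classes, and one of their three failure events.

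The ingredients are classical. The left inequality above is the Fenchel–Young inequality behind the Donsker–Varadhan formula, and the right one is a textbook substitute for Hoeffding's lemma. Our calculation is thus a stripped-down form of the variational proof of Pinsker's inequality [Boucheron et al., 2013, Chapter 4]. The comparison with $Q$ is implicit in SK and explicit in the later work above. Our treatment of randomized predictors follows Xu and Raginsky [2020, Lemma 1]. What we contribute is the shorter assembly.

## 2 Compatibility and Convergence

Fix a prediction space $\widehat{\mathcal Y}$ and a loss $\ell:\widehat{\mathcal Y}\times\mathcal Y\to[0,1]$. (More general losses are treated in Section 3.2.) Write $L(f)$ for the expected loss of a predictor $f$, and $\widehat L(f)$ for its average loss on $S$. A function of one view is also regarded as a function of both.

Let $y^*$ minimize $L$ over all functions of both views. For $v\in\{1,2\}$, let $y_v^*$ minimize $L$ over all functions of view $v$, and let $f_v^*$ minimize it over a given class $\mathcal F_v$ of such functions. As in SK, all minimizers named are taken to exist. Put

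$$\epsilon_{\rm bayes}=\max_{v}\,\{L(f_v^*)-L(y_v^*)\}.$$

### 2.1 Compatible Pairs

Disagreement is measured by a symmetric function $d:\widehat{\mathcal Y}\times\widehat{\mathcal Y}\to\mathbb R^+$, which serves as the incompatibility function $\chi$ in the framework of Balcan and Blum [2006]. We write $d(f,f')$ for its value on the predictions of $f$ and $f'$ at the same input. SK make two assumptions about it.

**Assumption 2 (Inverse Lipschitz)** *There is a nondecreasing, nonnegative $\Phi$ with $\Phi(0)=0$ such that, for every function $f$ of both views and every function $f_v$ of view $v$,*

$$E\,d(f,y^*)\le\Phi(L(f)-L(y^*)),\qquad E\,d(f_v,y_v^*)\le\Phi(L(f_v)-L(y_v^*)).$$

**Assumption 3 (Relaxed Triangle)** *For some $c_d\ge1$ and all $z,z',z''\in\widehat{\mathcal Y}$,*

$$d(z,z')\le c_d\,(d(z,z'')+d(z'',z')).$$

Define

$$\mathcal C(t)=\{(f_1,f_2)\in\mathcal F_1\times\mathcal F_2: E\,d(f_1,f_2)\le t\},\qquad t_0=2c_d^2\big(\Phi(\sqrt{\epsilon_{\rm info}})+\Phi(\epsilon_{\rm bayes})\big).$$

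The first result is SK's Theorem 1, with the good pair named.

**Theorem 1 (Bias)** *Under Assumptions 1–3, the pair $(f_1^*,f_2^*)$ lies in $\mathcal C(t_0)$, and for $v\in\{1,2\}$,*

$$L(f_v^*)\le L(y^*)+\epsilon_{\rm bayes}+\sqrt{\epsilon_{\rm info}}.$$

(See the Appendix for the proof.)

### 2.2 The Convergence Bound

Define $\widehat{\mathcal C}(t)$ like $\mathcal C(t)$, with the average $\widehat E_U$ over $U$ in place of $E$. The algorithm returns any

$$(\widehat f_1,\widehat f_2)\in\operatorname*{argmin}_{(f_1,f_2)\in\widehat{\mathcal C}(t)}\ \widehat L(f_1)+\widehat L(f_2). \tag{2}$$

The complexity of the classes enters through two deviation bounds, $G_\chi$ and $G_\ell$, which may depend on the data.

**Assumption 4 (Sample Complexity)** *The following hold for all levels $\alpha,\beta\in(0,1)$.*

**Unlabeled:** *With probability greater than $1-\alpha$ over $U$, every pair in $\mathcal F_1\times\mathcal F_2$ satisfies*

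$$\widehat E_U\,d(f_1,f_2)\le E\,d(f_1,f_2)+G_\chi(\mathcal F_1\times\mathcal F_2,U,\alpha).$$

**Labeled:** *For each fixed $U$, with probability greater than $1-\beta$ over $S$, every pair in $\widehat{\mathcal C}(t)$ satisfies*

$$|L(f_1)+L(f_2)-\widehat L(f_1)-\widehat L(f_2)|\le G_\ell(\widehat{\mathcal C}(t),S,\beta).$$

We state the main theorem with the two levels kept separate.

**Theorem 2** *Suppose that Assumptions 1–4 hold, and run (2) with $t=t_0+G_\chi(\mathcal F_1\times\mathcal F_2,U,\alpha)$. With probability greater than $1-\alpha-\beta$ over $S$ and $U$, the class $\widehat{\mathcal C}(t)$ is nonempty and*

$$\frac{L(\widehat f_1)+L(\widehat f_2)}2\le L(y^*)+G_\ell(\widehat{\mathcal C}(t),S,\beta)+\epsilon_{\rm bayes}+\sqrt{\epsilon_{\rm info}}. \tag{3}$$

(See the Appendix for the proof.)

Taking $\beta=\delta/3$ and $\alpha=\delta/3$, or even $\alpha=2\delta/3$, gives SK's bound with probability greater than $1-\delta$.

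## 3 Discussion

This section explains why Theorem 2 is the original result at full strength. Nothing in it is used in the proofs.

### 3.1 The Confidence Level

SK's proof uses level $\delta$ in both $G_\chi$ and $G_\ell$, and ends with confidence $1-3\delta$. Theorem 2 improves this to $1-2\delta$. Their printed statement rescales $\delta$ to $\delta/3$ in $G_\ell$ but not in $G_\chi$, and claims confidence $1-\delta$. For those levels Theorem 2 gives $1-4\delta/3$. The next example shows that the factor $4/3$ cannot be lowered, so the level in $G_\chi$ must be read as a misprint.

**Example 1** Fix $\delta\le1/10$, $0<p<\delta$ and $0<q<\delta/3$. Let $X_1=X_2$ take the values $a,b,c$ with probabilities $p,\,q,\,1-p-q$, and let $Y=0$. Predictions lie in $\{0,1\}$, and both $\ell$ and $d$ are the $0/1$ loss. Assumptions 1–3 hold with $\epsilon_{\rm info}=10^{-4}$, $\Phi(s)=s$ and $c_d=1$. Take $n=m=1$ and

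$$w=\mathbb 1_{\{a,c\}},\qquad \mathcal F_1=\{\mathbb 1_{\{a,b\}},w\},\qquad\mathcal F_2=\{\mathbb 1_{\{b\}},w\}.$$

Then $L(y^*)=0$, $L(w)=1-q$ and $\epsilon_{\rm bayes}=p+q<2/15$.

At levels $\alpha\ge\delta$, let $G_\chi$ be $0$ if the unlabeled point is $a$, and $1$ otherwise. At levels $\beta\ge\delta/3$, let $G_\ell$ be $2$, $0$ or $1/5$ according as the labeled point is $a$, $b$ or $c$. At smaller levels use the trivial bounds $1$ and $2$. The unlabeled bound can fail only at $a$. The labeled bound can fail only at $b$, since at $c$ the deviation is at most $p+2q<1/5$. So Assumption 4 holds.

Set $\alpha=\delta$ and $\beta=\delta/3$. When the labeled point is $b$ or $c$, the right side of (3) is below $0.35$. When $\widehat f_2=w$, the left side is above $0.48$. Both happen in each of two disjoint cases:

- The labeled point is $b$. Then $(w,w)$ is feasible, and is the only pair with zero empirical loss.
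- The labeled point is $c$ and the unlabeled point is $a$. Then $t<1$, so feasible pairs agree at $a$, which forces $\widehat f_2=w$.

Hence (3) fails with probability at least $q+p(1-p-q)$. As $p\uparrow\delta$ and $q\uparrow\delta/3$, this tends to $\frac43\delta(1-\delta)>\delta$.

### 3.2 More General Losses

SK write their algorithm and their Lemma 7 for losses $\ell(f(x),y)$, as we have done. Their framework also admits losses $\ell(f;(x_1,x_2,y))\in[0,1]$ that depend on the whole function $f$. With $g=\ell(y^*;\cdot)$, our proof uses the form of the loss only to obtain $L(y_1^*)\le E_Q\,g$ and its counterpart for the second view. SK's proof asserts and relies on the same inequality. Our proof applies unchanged to every general loss that satisfies it.

Some such condition is necessary. Let the views be independent fair bits and let $Y$ be constant. Charge loss $0$ to the function $x_1\oplus x_2$ and loss $1$ to every other function. All four assumptions hold with $d\equiv0$, $G_\chi=G_\ell=0$ and $\epsilon_{\rm info}=1/4$. Since $\epsilon_{\rm bayes}=0$, the bound (3) would read $1\le1/2$.

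## A Proofs

We use the standard description of a random draw [Kallenberg, 2002, Lemma 3.22]. For any probability kernel $\kappa$ into a standard Borel space, there is a measurable $\varphi$ such that $\varphi(x,T)$ has law $\kappa(x,\cdot)$ for every $x$, where $T$ is uniform on $[0,1]$.

**Lemma 3** *Under Assumption 1, $L(y_v^*)\le L(y^*)+\sqrt{\epsilon_{\rm info}}$ for $v\in\{1,2\}$.*

**Proof:** By symmetry take $v=1$. Let $Q$ and $r$ be as in (1), and let $g(x_1,x_2,y)=\ell(y^*(x_1,x_2),y)$, so that $E_P\,g=L(y^*)$. Write the redrawn view as $X_2'=\varphi(X_1,T)$, with $T$ independent of $(X_1,Y)$. For each fixed value of $T$, the prediction $y^*(X_1,\varphi(X_1,T))$ uses only the first view, so its expected loss is at least $L(y_1^*)$. Averaging over $T$ gives $E_Q\,g\ge L(y_1^*)$. It therefore suffices to show that $\Delta=E_Q\,g-E_P\,g$ satisfies $\Delta^2\le\epsilon_{\rm info}$.

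Put $h=\Delta(1-2g)$. Then $|h|\le|\Delta|\le1$ and $E_Ph-E_Qh=2\Delta^2$. Pointwise,

$$r(1+h-\log r)\ \le\ e^h\ \le\ 1+h+h^2 .$$

The left inequality is $1+z\le e^z$ at $z=h-\log r$, multiplied by $r$, and is trivial if $r=0$. The right one holds because $|h|\le1$ and $\sum_{k\ge2}1/k!<1$. Integrating against $Q$ and using (1),

$$1+E_Ph-\epsilon_{\rm info}\ \le\ 1+E_Qh+\Delta^2,$$

which says that $\Delta^2\le\epsilon_{\rm info}$. ■

**Proof of Theorem 1:** The loss bound follows from $L(f_v^*)\le L(y_v^*)+\epsilon_{\rm bayes}$ and Lemma 3. By Assumption 3 and the symmetry of $d$,

$$d(f_1^*,f_2^*)\ \le\ c_d\sum_{v}d(f_v^*,y^*)\ \le\ c_d^2\sum_{v}\big(d(f_v^*,y_v^*)+d(y_v^*,y^*)\big).$$

By Assumption 2 and Lemma 3, the two terms in the last sum have expectations at most $\Phi(\epsilon_{\rm bayes})$ and $\Phi(\sqrt{\epsilon_{\rm info}})$. Hence $E\,d(f_1^*,f_2^*)\le t_0$. ■

**Proof of Theorem 2:** The class $\widehat{\mathcal C}(t)$ is determined by $U$, which is independent of $S$. So the two events of Assumption 4 hold together with probability greater than $1-\alpha-\beta$. On the unlabeled event, Theorem 1 gives $\widehat E_U\,d(f_1^*,f_2^*)\le t_0+G_\chi=t$, so $(f_1^*,f_2^*)$ is feasible in (2). If the labeled event also holds, then

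$$\sum_vL(\widehat f_v)\ \le\ \sum_v\widehat L(\widehat f_v)+G_\ell\ \le\ \sum_v\widehat L(f_v^*)+G_\ell\ \le\ \sum_vL(f_v^*)+2G_\ell .$$

Dividing by 2 and applying the loss bound of Theorem 1 gives (3). ■
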